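\documentclass[]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,framed}
\usepackage[margin=3.0cm]{geometry}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theor}[defn]{Theorem}
\newtheorem{pro}[defn]{Proposition}
\newtheorem{lemma}[defn]{Lemma}
\newtheorem{coro}[defn]{Corollary}

\newcommand{\lc}[1]{#1{:}\,}
\newcommand{\JA}{\mathsf{JA}}
\newcommand{\EA}{\mathsf{EA}}
\newcommand{\PA}{\mathsf{PA}}
\newcommand{\HA}{\mathsf{HA}}
\newcommand{\IS}{\mathsf{I}\Sigma}
\newcommand{\RI}{\mathrm{RI}}
\newcommand{\Prog}{\mathrm{Prog}}
\newcommand{\jb}{\mathsf{b}}
\newcommand{\jr}{\mathsf{r}}
\newcommand{\C}{\mathcal{CS}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathcal{E}}

\title{A realization theorem for epistemic arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

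\begin{abstract}
Realization theorems replace the boxes in a modal theorem with explicit justification terms. We prove such a theorem for Shapiro's epistemic arithmetic $\EA$, and hence for the G\"odel translation of Heyting arithmetic. Two kinds of operation are added to the first-order logic of proofs over Peano arithmetic: a bounded version of the Barcan operator of Fitting and Salvatore, and operators for reflexive induction on ordinals below $\varepsilon_0$. The realizations we construct are sound for a semantics of ordinary finite proofs. We also show that, once the language has a free predicate letter, the bound $\varepsilon_0$ is exact. No smaller bound suffices, even with the unrestricted Barcan operator, and no finite set of Skolem forms of theorems of $\EA$ suffices either.
\end{abstract}

\section{Introduction}

The Brouwer--Heyting--Kolmogorov explanation of intuitionistic reasoning speaks of proofs and of operations on proofs. Artemov \cite{Artemov01} made it precise for propositional logic in three steps. G\"odel's translation embeds intuitionistic logic in \textsf{S4}. The Realization Theorem replaces each box in a theorem of \textsf{S4} with a term of the logic of proofs. Finally, terms are interpreted by proofs in Peano arithmetic $\PA$. Artemov and Yavorskaya \cite{AY11} obtained realization and arithmetical soundness for first-order logic. Realization is also known for the Geach logics \cite{Fitting16}, for intuitionistic modal logics \cite{MP25}, and for two propositional logics with induction principles, G\"odel--L\"ob logic and the logic of transitive closure \cite{Sham16,Sham24}.

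All these results concern logics. The first mathematical theory to which one would want to apply them is Heyting arithmetic $\HA$. Here the first step was taken long ago: G\"odel's translation embeds $\HA$ faithfully in \emph{epistemic arithmetic} $\EA$, which is $\PA$ based on \textsf{S4}, with induction for all modal formulas \cite{Shapiro85,Goodman84,FF86}. As far as we know, the second step has not been taken. The obstacle is that an induction may pass through a box at every stage, while a realization has only one term to put in place of that box.

A paper of Fitting and Salvatore \cite{FS18} suggests a way around this. They add to the first-order logic of proofs an operator $\jb$ for the Barcan formula,
\begin{equation}\tag{\textbf{Bb}}
\forall y\,\lc{t}\varphi\rightarrow\lc{\jb(t)}\forall y\,\varphi ,
\end{equation}
and they read it as an internalized $\omega$-rule. The $\omega$-rule is the usual means of removing induction from proofs, so one might expect $\jb$ to be the operation that arithmetic requires. It turns out to be both too strong and too weak. It is too strong because over arithmetic the Barcan formula erases the difference between $\HA$ and $\PA$. It is too weak because, as we shall prove, even an induction of length $\omega$ can have no realization using it.

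In this paper we determine which operations are required. Our system $\JA$ restricts \textbf{Bb} to bounded quantifiers, and has an operator $\jr_k$ for induction up to each of the ordinals $\omega,\omega^\omega,\omega^{\omega^\omega},\dots$. We prove that a sentence is a theorem of $\EA$ if and only if it has a normal realization in $\JA$ (Theorem~\ref{real}). These operations cannot be avoided: they are definable in every system, closed under substitution, that normally realizes $\EA$ with free predicate letters. The realizations we produce are provable in $\PA$ when terms are read as operations on families of finite proofs, the input families being taken from a fragment of $\PA$ (Theorem~\ref{sound}). Finally, using one free predicate letter, we show that the induction operators form a strict hierarchy, which \textbf{Bb} does not collapse (Theorem~\ref{lower}). The customary way of building a justification logic, by giving each of finitely many modal principles its own operations, therefore fails for arithmetic (Corollary~\ref{nofinite}).

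Several ideas are borrowed. Formalized infinitary cut elimination together with a partial truth definition is the method of Kreisel and L\'evy \cite{KL68}. Extracting terms from a cut-free proof, and merging them by sums, comes from \cite{Artemov01}. Induction in which the hypothesis is assumed to be provable is Schmerl's \emph{reflexive induction} \cite{Schmerl79}. There is also an older provability interpretation of $\HA$, with no explicit operations, which reads the box as `true and provable'; see \cite{Visser82}.

\section{$\JA$: Language and axiom system}\label{language}

In \cite{AY11,FS18} an assertion $t{:}_X\varphi$ records the set $X$ of variables that are open to substitution. We only need the case in which all free variables of $\varphi$ are open, so we omit the subscript. Generalizations of axioms will be axioms, and this makes the operators $\mathsf{gen}_x$ of those papers unnecessary.

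\begin{defn}[Language]
Number terms $a,a',\dots$ are built from individual variables by $0,S,+,\times$. Justification terms and formulas are given by the following grammar, where $k\geq1$ and $P$ is a predicate letter:
\begin{align*}
t&::=p_i\mid c\mid (t\cdot t)\mid (t+t)\mid\ !t\mid \jb(t)\mid \jr_k(t),\\
\varphi&::=a=a'\mid Pa_1\dots a_n\mid\bot\mid(\varphi\rightarrow\varphi)\mid\forall x\varphi\mid\lc{t}\varphi .
\end{align*}
The free variables of $\lc{t}\varphi$ are those of $\varphi$. We identify formulas that differ only in the names of bound variables. \emph{Modal} formulas have $\Box\varphi$ in place of $\lc{t}\varphi$. \emph{Arithmetical} formulas have neither, and have no predicate letters.
\end{defn}

\noindent\textbf{Conventions and Notation.} Let $\prec$ be the standard primitive recursive ordering of $\mathbb N$ of type $\varepsilon_0$. We identify ordinals below $\varepsilon_0$ with their notations. Put $\gamma_0=1$ and $\gamma_{k+1}=\omega^{\gamma_k}$. For a formula $\varphi(x)$, possibly with parameters, we write
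\[
\varphi^\prec(x)\ \text{ for }\ \forall y(y\prec x\rightarrow\varphi(y)),\qquad
\Prog(t,\varphi)\ \text{ for }\ \forall x(\lc{t}\varphi^\prec(x)\rightarrow\varphi(x)).
\]
We use three classical facts.
\begin{enumerate}[(F1)]
\item Every $\Sigma_1$ formula is equivalent in $\PA$ to one of the form $\exists\vec z\,(a=a')$ \cite{GD82}.
\item In any extension of the language, $\PA$ with induction for all formulas proves transfinite induction up to each $\gamma_k$ for all formulas \cite{Gentzen43}.
\item $\PA$ proves the uniform reflection scheme for each of its fragments $\IS_m$ \cite{KL68}.
\end{enumerate}

\begin{defn}[Axiom system]
The \emph{basic axioms} of $\JA$ are the instances of the following schemes.
\begin{framed}
\noindent\begin{tabular}{l p{11.5cm}}
\textbf{A1} & Tautologies; $\forall x\varphi\rightarrow\varphi(a/x)$; $\forall x(\varphi\rightarrow\psi)\rightarrow(\forall x\varphi\rightarrow\forall x\psi)$; $\varphi\rightarrow\forall x\varphi$ for $x$ not free in $\varphi$; $a=a$; $a=a'\rightarrow(\varphi(a/x)\rightarrow\varphi(a'/x))$\\[0.1cm]
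\textbf{A2} & The axioms of $\PA$, with induction for all formulas\\[0.1cm]
\textbf{B1} & $\lc{t}\varphi\rightarrow\varphi$\\[0.1cm]
\textbf{B2} & $\lc{s}(\varphi\rightarrow\psi)\rightarrow(\lc{t}\varphi\rightarrow\lc{(s\cdot t)}\psi)$\\[0.1cm]
\textbf{B3} & $\lc{s}\varphi\rightarrow\lc{(s+t)}\varphi$, \quad $\lc{t}\varphi\rightarrow\lc{(s+t)}\varphi$\\[0.1cm]
\textbf{B4} & $\lc{t}\varphi\rightarrow\lc{!t}\lc{t}\varphi$\\[0.1cm]
\textbf{Bb}$^<$ & $(\forall y<a)\,\lc{t}\varphi\rightarrow\lc{\jb(t)}(\forall y<a)\,\varphi$, for $y$ not in $a$\\[0.1cm]
\textbf{I}$_k$ & $\lc{t}\Prog(\jr_k(t),\varphi)\rightarrow\varphi^\prec(\gamma_k)$, for $k\geq 1$
\end{tabular}
\end{framed}
\noindent The \emph{axioms} form the least set that contains the basic axioms and contains $\forall x\alpha$ and $\lc{c}\alpha$ whenever it contains $\alpha$. The only rule is modus ponens. The subsystem $\JA_k$ has \textbf{I}$_h$ only for $1\leq h\leq k$, and $\JA_k+\textbf{Bb}$ also has \textbf{Bb} among its basic axioms.
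\end{defn}

Generalization is admissible by the usual argument, so we may reason as in classical first-order logic. The constant $c$ justifies every axiom, including axioms in which $c$ occurs. Self-reference of this kind is already needed for propositional \textsf{S4} \cite{Kuznets10}.

\begin{lemma}[Internalization]\label{int}
Let $\vdash$ denote provability in $\JA_k$.
\begin{enumerate}
\item Theorems are closed under substitution of justification terms for justification variables, and of formulas for predicate letters.
\item If $\vdash\varphi$, then $\vdash\lc{s}\varphi$ for a term $s$ without variables.
\item If $\vdash\varphi_1\wedge\dots\wedge\varphi_n\rightarrow\psi$, then for a term $s$ without variables and all $t_1,\dots,t_n$,
\[\vdash\lc{t_1}\varphi_1\wedge\dots\wedge\lc{t_n}\varphi_n\rightarrow\lc{(s\cdot t_1\cdots t_n)}\psi.\]
\item If $\sigma$ is a $\Sigma_1$ formula, then $\vdash\sigma\rightarrow\lc{s}\sigma$ for a term $s$ without variables.
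\end{enumerate}
\end{lemma}

\begin{proof}
The axioms are closed under the substitutions in item 1. For item 2, replace each axiom $\alpha$ of the proof with $\lc{c}\alpha$ and follow each modus ponens with \textbf{B2}. Item 3 follows by \textbf{B2}. For item 4, use (F1) to write $\sigma$ as $\exists\vec z\,(a=a')$. From the axiom $\lc{c}(a=a)$ and the equality scheme we get $a=a'\rightarrow\lc{c}(a=a')$. By item 3, $\vdash a=a'\rightarrow\lc{s}\sigma$ for some $s$. The variables $\vec z$ are not free in $\lc{s}\sigma$, and the claim follows.
\end{proof}

\begin{defn}[$\EA$ and realization]
The \emph{projection} $\varphi^\circ$ is obtained by replacing every $t{:}$ in $\varphi$ with $\Box$. The basic axioms of $\EA$ are the projections of \textbf{A1}, \textbf{A2}, \textbf{B1}, \textbf{B2} and \textbf{B4}. Its axioms are obtained by closing under $\forall x$ and $\Box$, and its rule is modus ponens. A \emph{realization} of a modal formula $A$ is a formula whose projection is $A$. It is \emph{normal} if the negative occurrences of $\Box$ have been replaced with distinct justification variables.
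\end{defn}

This is Shapiro's system, with free predicate letters added. The projection of the proof of Lemma~\ref{int}.4 shows that $\EA\vdash\sigma\rightarrow\Box\sigma$ for $\Sigma_1$ formulas $\sigma$. In the presence of the Barcan formula this extends to every arithmetical formula, by induction on prenex form. So $\EA$ with the Barcan formula proves the G\"odel translation of every theorem of $\PA$. That is why we have restricted \textbf{Bb}.

\begin{pro}[Projection]\label{proj}
If $\JA\vdash\varphi$, then $\EA\vdash\varphi^\circ$.
\end{pro}

\begin{proof}
Only the last two schemes need checking. The projection of \textbf{Bb}$^<$ is proved by induction on the bound. For \textbf{I}$_k$ we use Gentzen's jump. Since $\EA\vdash\sigma\rightarrow\Box\sigma$, primitive recursive functions and relations may be moved across boxes. Put
\[
H(\varphi)=\forall x(\Box\varphi^\prec(x)\rightarrow\varphi(x)),\qquad
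\varphi'(y)=\forall x(\Box\varphi^\prec(x)\rightarrow\varphi^\prec(x+\omega^y)).
\]
We claim that $\EA\vdash H(\varphi)\rightarrow H(\varphi')$. Assume $H(\varphi)$, $\Box\varphi'^\prec(y)$ and $\Box\varphi^\prec(x)$. If $y=0$, then $H(\varphi)$ gives $\varphi^\prec(x+1)$. Otherwise every ordinal below $x+\omega^y$ is below $x+\omega^{z}n$ for some $z\prec y$ and some finite $n$. For $z\prec y$ we have $\Box\varphi'(z)$, and induction on $n$ gives $\Box\varphi^\prec(x+\omega^{z}n)$. This proves the claim.

We now show $\Box H(\varphi)\rightarrow\varphi^\prec(\gamma_k)$ for all $\varphi$, by induction on $k$. The case $k=0$ holds because $\Box\varphi^\prec(0)$ is provable. For the step, $\Box H(\varphi)$ implies $\Box H(\varphi')$, hence $\Box\varphi'^\prec(\gamma_k)$, hence $\varphi'(\gamma_k)$, hence $\varphi^\prec(\gamma_{k+1})$.
\end{proof}

A realization theorem says little if arbitrary axioms are allowed. One could postulate a term that contains all others and obeys the laws of $\Box$. The next definition singles out the weakest explicit version of a modal principle.

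\begin{defn}[Skolem form]
Let $A$ be a modal sentence with $n$ negative boxes. Replace these with $p_1,\dots,p_n$, and replace the $j$th positive box with $f_j(p_1,\dots,p_n)$, where $f_j$ is a new operation symbol. The \emph{Skolem form} of $A$ is the scheme consisting of all substitution instances of the result, in the sense of Lemma~\ref{int}.1.
\end{defn}

Suppose a system is closed under substitution and proves a normal realization of $A$. Then the terms at the positive boxes define operations that satisfy the Skolem form of $A$. Apart from initial universal quantifiers, the schemes \textbf{B1}, \textbf{B2}, \textbf{B4}, \textbf{Bb} and \textbf{Bb}$^<$ are Skolem forms. The scheme \textbf{I}$_k$ is the Skolem form of the following theorem of $\EA$:
\begin{equation}\tag{$\RI_k$}
\Box\forall x(\Box P^\prec(x)\rightarrow Px)\rightarrow P^\prec(\gamma_k).
\end{equation}
Thus every system that is closed under substitution and normally realizes $\EA$ has operations satisfying \textbf{Bb}$^<$ and all the \textbf{I}$_k$. We shall show that nothing more is needed.

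\section{Cut Elimination With The $\omega$-Rule}

We use an infinitary calculus for the sentences of $\JA$ which treats every term as if it were $\Box$. Here, and whenever sentences are coded below, two sentences are identified if they become equal when each maximal closed number term is replaced with the numeral of its value.

A \emph{signed sentence} is $+\varphi$ or $-\varphi$, to be read as $\varphi$ or $\neg\varphi$. We write $\overline F$ for $F$ with its sign reversed. The following are \emph{conjunctive}:
\begin{itemize}
\item $-(\varphi\rightarrow\psi)$, with components $+\varphi$ and $-\psi$;
\item $+\forall x\varphi$, with components $+\varphi(n)$ for $n\in\mathbb N$;
\item $-\bot$ and the true signed equations, with no components.
\end{itemize}
If $F$ is conjunctive with components $F_n$, then $\overline F$ is \emph{disjunctive} with components $\overline{F_n}$. In addition, $-\lc{t}\varphi$ is disjunctive with the single component $-\varphi$. A \emph{sequent} is a finite set $\Gamma$ of signed sentences, read as a disjunction. Let $\Gamma^\#$ be the set of its members of the form $-\lc{t}\varphi$.

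\begin{defn}[Derivations]
A sequent $\Gamma$ may be inferred by the following rules.
\begin{center}
\begin{tabular}{l l l}
&\emph{Principal members of $\Gamma$}&\emph{Premises}\\
(Ax)& $+P\vec n$ and $-P\vec n$& none\\
$(\wedge)$& a conjunctive $F$& $\Gamma,F_n$ for every component\\
$(\vee)$& a disjunctive $F$& $\Gamma,F_n$ for one component\\
$(\Box)$& $+\lc{t}\varphi$& $\Gamma^\#,+\varphi$\\
(Cut)& none& $\Gamma,+\varphi$ and $\Gamma,-\varphi$
\end{tabular}
\end{center}
Any premise may be replaced with a subset of it. Each node of a derivation carries an ordinal below $\varepsilon_0$, and premises carry smaller ordinals than their conclusion. The \emph{degree} of a formula is the height of its formation tree. We write $\vdash^\alpha_m\Gamma$ if $\Gamma$ has a derivation with ordinal $\alpha$ at the root and all cut formulas of degree less than $m$.
\end{defn}

The sequent and the ordinal at the root of a derivation can always be enlarged. We use this without comment.

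\begin{lemma}[Reduction]\label{red}
If $\vdash^\alpha_m\Gamma,F$ and $\vdash^\beta_m\Delta,\overline F$, and $F$ has degree at most $m$, then $\vdash^{\alpha\oplus\beta}_m\Gamma,\Delta$. Here $\oplus$ is the natural sum.
\end{lemma}

\begin{proof}
By induction on $\alpha\oplus\beta$. Call $F$ and $\overline F$ the cut formulas of the two derivations.

Suppose first that on one side the cut formula is not principal. If the last rule there is not $(\Box)$, apply the induction hypothesis to its premises and repeat the rule. If it is $(\Box)$ and the cut formula is not of the form $-\lc{t}\varphi$, its premise already yields $\Gamma,\Delta$.

Suppose next that both cut formulas are principal. If they are $\pm P\vec n$, then $\Gamma,\Delta$ is an instance of (Ax). Otherwise we may assume that the second derivation ends with $(\vee)$, from $\Delta,\overline F,\overline{F_n}$. The induction hypothesis gives $\Gamma,\Delta,\overline{F_n}$ with an ordinal below $\alpha\oplus\beta$. We also have $\Gamma,\Delta,F_n$ with such an ordinal. This follows from the induction hypothesis if the first derivation ends with $(\wedge)$, and by enlarging the premise if it ends with $(\Box)$. Now cut on $F_n$, which has degree less than $m$.

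Up to symmetry one case remains. Here $F=+\lc{t}\varphi$ is principal, and the second derivation ends with $(\Box)$, from $\Delta^\#,\overline F,+\psi$. The premise of the first derivation shows that $\vdash^\alpha_m\Gamma^\#,F$. The induction hypothesis gives $\Gamma^\#,\Delta^\#,+\psi$, and $(\Box)$ gives $\Gamma,\Delta$.
\end{proof}

The \emph{signed subformulas} of a sentence are its subformula occurrences, each signed by its polarity. The next result is all that we need from this section.

\begin{pro}[Formalized cut elimination]\label{cutfree}
Let $B$ be a sentence with $\EA\vdash B^\circ$. There are $k\geq1$ and a $\Sigma_1$ formula $D(\Gamma,x)$ such that $\PA$ proves the following.
\begin{enumerate}
\item $D(\{+B\},x)$ for some $x$.
\item If $D(\Gamma,x)$, then $x\prec\gamma_k$ and $\Gamma$ consists of numerical instances of signed subformulas of $B$.
\item If $D(\Gamma,x)$, then $\Gamma$ follows by a rule other than \textup{(Cut)} from premises $\Delta$, each of which satisfies $D(\Delta,y)$ for some $y\prec x$.
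\end{enumerate}
\end{pro}

\begin{proof}
By induction on degree, if $\varphi^\circ=\psi^\circ$ then $-\varphi,+\psi$ has a cut-free derivation whose finite height depends only on the degree. Write $c{:}$ for each box in the given $\EA$ proof. The numerical instances of each basic axiom other than induction then have cut-free derivations of bounded finite height. For induction, derive
\[-\varphi(0),\ -\forall x(\varphi(x)\rightarrow\varphi(Sx)),\ +\varphi(n)\]
with finite height for each $n$, and apply $(\wedge)$ and then $(\vee)$. Prefixes $\forall x$ and $\Box$ are introduced by $(\wedge)$ and $(\Box)$, and modus ponens is simulated by cuts. One more cut changes the terms to those of $B$. Hence $\vdash^{\omega\cdot2}_m+B$ for some $m$.

By Lemma~\ref{red} and induction on $\alpha$, $\vdash^\alpha_{m+1}\Gamma$ implies $\vdash^{\omega^\alpha}_m\Gamma$. So $+B$ has a cut-free derivation, and all ordinals used in obtaining it lie below a fixed $\gamma_k$.

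This argument is formalized in $\PA$ as in the non-modal case \cite{KL68,Schw77}. Represent a derivation by an index of a total recursive function which gives, at each node, the sequent, the ordinal, the rule, and the principal formula, component or cut formula used. Being such an index is an arithmetical property. Every case distinction above is decided by the labels at the roots, so the recursion theorem turns the constructions into operations on indices. Their correctness is proved by the inductions just given, which are available by (F2). Thus $\PA$ proves of a particular index that it is a cut-free derivation of $\{+B\}$ with ordinals below $\gamma_k$. Let $D(\Gamma,x)$ say that some node of this derivation carries $\Gamma$ and $x$. Items 1 and 3 are immediate, and item 2 follows by induction on the length of the node.
\end{proof}

\section{Realization}

In a finite cut-free proof one assigns a term to each application of $(\Box)$ and takes the sum. Our derivation may have infinitely many such applications, with side formulas unbounded in number, nested to transfinite depth. The operator $\jb$ will collect the side formulas, and $\jr_k$ will deal with the nesting. For use in the next section we also keep track of which axioms the constant has to justify.

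\begin{defn}[Guarded proof]
A proof is \emph{guarded} if, in forming its axioms, the prefix $c{:}$ is never applied over an instance of some \textbf{I}$_k$, or over an instance of \textbf{B1} whose term $t$ is not a variable.
\end{defn}

\begin{theor}[Realization]\label{real}
For a modal sentence $A$ the following are equivalent.
\begin{enumerate}
\item $\EA\vdash A$.
\item Some normal realization of $A$ has a guarded proof in $\JA$.
\item Some realization of $A$ is provable in $\JA$.
\end{enumerate}
\end{theor}

\begin{proof}
By Proposition~\ref{proj} we need only show that 1 implies 2. Form $B$ from $A$ by replacing the negative boxes with distinct variables $p_1,\dots,p_r$, and all the positive boxes with one further variable $v$. Let $z$ be another justification variable. Take $k$ and $D$ from Proposition~\ref{cutfree}. We code finite sets so that members are smaller than the set. Until the last step we work in $\JA_0$, and we use \textbf{B1} only for $p_1,\dots,p_r$.

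Let $F_1(\vec n),\dots,F_q(\vec n)$ be the signed subformulas of $B$. Write $[F_j(\vec n)]$ for the code of the numerical instance of $F_j$ at $\vec n$. Define
\[
T(e)=\bigvee_{j\leq q}\exists\vec n\,\bigl(e=[F_j(\vec n)]\wedge F_j(\vec n)\bigr).
\]
If $[F_j(\vec n)]=[F_l(\vec n')]$, then $F_j(\vec n)$ and $F_l(\vec n')$ arise from one formula by substituting terms of equal values. They are therefore equivalent by the equality scheme. Hence we can prove
\begin{equation}\label{tarski}
e=[F_j(\vec n)]\rightarrow\bigl(T(e)\leftrightarrow F_j(\vec n)\bigr).
\end{equation}
Put
\begin{align*}
\Phi(x)&=\forall\Gamma\bigl(D(\Gamma,x)\rightarrow(\exists e\in\Gamma)\,T(e)\bigr),\\
\chi(e,\Gamma)&=\bigl(e\in\Gamma^\#\rightarrow\neg T(e)\bigr),\\
N(\Gamma)&=(\forall e<\Gamma)\,\chi(e,\Gamma).
\end{align*}

\emph{Step 1. There is a term $w$, with variables among $p_1,\dots,p_r$, for which we can prove}
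\[
D(\Gamma,y)\wedge N(\Gamma)\rightarrow\lc{w}N(\Gamma).
\]
Assume the antecedent and let $e<\Gamma$. The statement $e\notin\Gamma^\#$ is $\Sigma_1$ and implies $\chi(e,\Gamma)$. So if it holds, Lemma~\ref{int} gives $\lc{w_0}\chi(e,\Gamma)$ for a fixed term $w_0$. Otherwise $e=[-\lc{p_i}\psi_i(\vec n)]$ for some $i$ and $\vec n$, where $\lc{p_i}\psi_i$ is the subformula of $B$ headed by $p_i$. By $N(\Gamma)$ and \eqref{tarski} we have $\lc{p_i}\psi_i(\vec n)$, and by \textbf{B4} this is justified by $!p_i$. The equation for $e$ is $\Sigma_1$, so it is justified by a fixed term. By \eqref{tarski} these two statements provably imply $\chi(e,\Gamma)$. Hence $\lc{w_i}\chi(e,\Gamma)$ for a fixed term $w_i$. By \textbf{B3} and \textbf{Bb}$^<$ we may take $w=\jb(w_0+\dots+w_r)$.
\smallskip

\emph{Step 2.} For a positive subformula $\lc{v}\varphi(\vec n)$ of $B$, let $\sigma_\varphi(\Gamma,x,\vec n)$ be a $\Sigma_1$ formula saying that $D(\Delta,y')$ holds for some $y'\prec x$ and some $\Delta\subseteq\Gamma^\#\cup\{[+\varphi(\vec n)]\}$. \emph{There is a term $u$, with variables among $p_1,\dots,p_r,z$, such that for each of these subformulas we can prove}
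\begin{equation}\label{boxcase}
D(\Gamma,y)\wedge N(\Gamma)\wedge\sigma_\varphi(\Gamma,x,\vec n)\wedge\lc{z}\Phi^\prec(x)\rightarrow\lc{u}\varphi(\vec n).
\end{equation}
Indeed, $N(\Gamma)\wedge\sigma_\varphi\wedge\Phi^\prec(x)\rightarrow\varphi(\vec n)$ is provable, because $\Delta$ has a member satisfying $T$ and this member cannot belong to $\Gamma^\#$. Under the antecedent of \eqref{boxcase} the three conjuncts are justified by $w$, by a term from Lemma~\ref{int}.4, and by $z$. Lemma~\ref{int}.3 gives a term for $\varphi(\vec n)$. Let $u$ be the sum of these finitely many terms, or $c$ if there are none. The variable $v$ occurs in the formulas, but it does not occur in $u$.
\smallskip

\emph{Step 3.} Substitute $u$ for $v$ in everything proved so far, keeping the names $T$, $N$ and $\Phi$ for the results. The codes and the formula $D$ are arithmetical and do not change. \emph{We prove $\Prog(z,\Phi)$.}

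Assume $\lc{z}\Phi^\prec(x)$. We show $\Phi(y)$ for all $y\preceq x$. This is vacuous unless $y\prec\gamma_k$, so by (F2) we may use ordinary transfinite induction on $y$. Suppose that $D(\Gamma,y)$ and that no member of $\Gamma$ satisfies $T$. Consider the rule given by Proposition~\ref{cutfree}.3.

By \eqref{tarski} it is not (Ax). If it is $(\wedge)$ or $(\vee)$, then by the induction hypothesis every component used in a premise satisfies $T$. By \eqref{tarski}, so does the principal formula, which is a contradiction. For a principal formula $-\lc{p_i}\psi_i$ this uses \textbf{B1} for $p_i$. If the rule is $(\Box)$, its principal formula has a code $[+\lc{v}\varphi(\vec n)]$, and both $N(\Gamma)$ and $\sigma_\varphi(\Gamma,x,\vec n)$ hold. The conclusion of \eqref{boxcase} follows. Since $v$ has been replaced with $u$, it says that the principal formula satisfies $T$, again a contradiction.
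\smallskip

\emph{Step 4.} By Lemma~\ref{int}.2 we can prove $\lc{s}\Prog(z,\Phi)$ for a term $s$ without variables. Substitute $\jr_k(s)$ for $z$ throughout, including inside $\Phi$. This leaves $s$ unchanged and gives $\lc{s}\Prog(\jr_k(s),\Phi)$. By \textbf{I}$_k$ we get $\Phi^\prec(\gamma_k)$, and so $T([+B])$. By \eqref{tarski} we have proved the result of replacing $v$ in $B$ with $u(\jr_k(s)/z)$. This is a normal realization of $A$. The proof is guarded, because \textbf{B1} was used only for $p_1,\dots,p_r$ and the one use of \textbf{I}$_k$ came after the last internalization.
\end{proof}

The G\"odel translation $A^g$ of a sentence $A$ of $\HA$ is obtained by prefixing $\Box$ to every subformula. It is known that $\HA\vdash A$ if and only if $\EA\vdash A^g$ \cite{Shapiro85,Goodman84,FF86}. Our predicate letters do not affect this, since they can be replaced with $\bot$ throughout a proof.

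\begin{coro}[Heyting arithmetic]
A sentence $A$ is provable in $\HA$ if and only if $A^g$ has a normal realization with a guarded proof in $\JA$.
\end{coro}

\section{Arithmetical Soundness}

We now read a term as an enumerable family of finite proofs. It is convenient to record only the sentences that the family proves. Fix a guarded proof $\pi$. Let $\C$ be the finite set of formulas $\alpha$ such that $\lc{c}\alpha$ is formed in the course of building an axiom of $\pi$.

\begin{defn}[Interpretation]
An \emph{interpretation} assigns an arithmetical formula to each predicate letter, and a $\Sigma_1$ definition of a set $\E_p$ of sentences to each justification variable $p$. All but finitely many of these formulas are $\bot$. We obtain $\Sigma_1$ definitions for the other terms as follows:
\begin{align*}
\E_c&=\text{the set of numerical instances of members of }\C,\\
\E_{s\cdot t}&=\{\psi\mid \varphi\rightarrow\psi\in\E_s\text{ for some }\varphi\in\E_t\},\\
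\E_{s+t}&=\E_s\cup\E_t,\\
\E_{!t}&=\{\lc{t}\varphi\mid\varphi\in\E_t\},\\
\E_{\jb(t)}&=\{(\forall y<n)\,\varphi(y)\mid\varphi(j)\in\E_t\text{ for all }j<n\},\\
\E_{\jr_k(t)}&=\{\varphi^\prec(n)\mid n\in\mathbb N\text{ and }\Prog(\jr_k(t),\varphi)\in\E_t\}.
\end{align*}
The translation ${}^*$ fixes equations, replaces predicate letters as assigned, and commutes with $\bot$, $\rightarrow$ and $\forall$. The formula $(\lc{t}\varphi(\vec x))^*$ says that the numerical instance of $\varphi$ at $\vec x$ belongs to $\E_t$. A term $t$ is \emph{$m$-sound} if $\PA$ proves that $\IS_m\vdash\varphi^*$ for every $\varphi\in\E_t$. The interpretation is \emph{admissible} if for some $m$ all variables are $m$-sound.
\end{defn}

For example, take any $\Sigma_1$ sets $X_p$ of $\IS_m$ proofs, for finitely many $p$. By the diagonal lemma we can let $\E_p$ be the set of $\varphi$ such that $X_p$ contains an $\IS_m$ proof of $\varphi^*$. The resulting interpretation is admissible.

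\begin{theor}[Soundness]\label{sound}
Let $\pi$ be a guarded proof of $B$, and let ${}^*$ be an admissible interpretation for $\pi$. Then there is an $m'$ such that every term is $m'$-sound, and $\PA\vdash B^*$.
\end{theor}

\begin{proof}
The translation commutes with substitution and evaluation of number terms, up to equivalence in $\IS_1$, and $\PA$ verifies this. So $\PA$ proves the translations of \textbf{A1} and \textbf{A2}. By the definition of the sets $\E_t$ it proves those of \textbf{B2}, \textbf{B3}, \textbf{B4} and \textbf{Bb}$^<$, and that of $\lc{c}\alpha$ for $\alpha\in\C$. By (F3) it proves the translation of \textbf{B1} for variables. Since $\pi$ is guarded, it follows that $\PA\vdash\alpha^*$ for every $\alpha\in\C$. Choose $m'\geq1$ so that all variables are $m'$-sound and $\IS_{m'}$ proves these finitely many formulas.

We show by induction on $t$ that $t$ is $m'$-sound. The cases of variables, $c$, $\cdot$ and $+$ are immediate. The case of $!$ is provable $\Sigma_1$-completeness. For $\jb$, concatenate the proofs of $\varphi(0)^*,\dots,\varphi(n-1)^*$. For $\jr_k(t)$, reason in $\PA$ and suppose that $\Prog(\jr_k(t),\varphi)\in\E_t$. This $\Sigma_1$ fact is provable in $\IS_{m'}$, which therefore proves $\forall x\,(\lc{\jr_k(t)}\varphi^\prec(x))^*$. By the induction hypothesis it also proves $\Prog(\jr_k(t),\varphi)^*$. Hence it proves $\forall x\,\varphi^*$, and so it proves each $\varphi^\prec(n)^*$.

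By (F3), $\PA$ now proves the translation of \textbf{B1} for all terms. Finally, assume the translated antecedent of \textbf{I}$_k$. It gives $\Prog(\jr_k(t),\varphi)^*$ by \textbf{B1}, and $\forall x\,(\lc{\jr_k(t)}\varphi^\prec(x))^*$ by definition. The translated conclusion follows. So $\PA$ proves the translation of every line of $\pi$.
\end{proof}

We claim only soundness for this semantics. For obstacles to arithmetical completeness in the first-order case see \cite{AY01,AY11}.

\section{The Need For $\varepsilon_0$}

In $\EA$, ordinary induction yields every $\RI_k$. We now show that the corresponding operations are not definable from finitely many of them. The idea is to interpret $P$ as an initial segment of the ordinals and to give each term a margin of error. A term will justify $P^\prec(\alpha)$ only when $P$ in fact extends beyond $\alpha$. To justify this state of affairs requires a second margin, and so on, so we use one row of ordinals for each level of nesting.

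Fix $k\geq0$ and $K\geq1$. The \emph{height} $|t|$ is $1$ for variables and for $c$, and each operation adds $1$ to the greatest height of its arguments. We consider only formulas whose terms have height at most $K$. The \emph{depth} $d(\varphi)$ is the greatest number of nested occurrences of the colon in $\varphi$.

In this section, sums, products and finite powers of ordinals are the natural (Hessenberg) ones. These operations are commutative, distributive and monotone, and the ordinals below $\gamma_{k+1}$ are closed under them. For $0\leq i\leq K$ put
\[
g_i(y)=\bigl(K\gamma_k(y+1)\bigr)^{K-i},\qquad G_i(y)=g_i(y)+\dots+g_K(y).
\]
The functions $g_i$ are positive and monotone. For $i<K$ and $y<y'$ we have
\begin{equation}\label{gap}
G_i(y)\leq g_i(y)+\gamma_k\,G_{i+1}(y)\leq g_i(y').
\end{equation}
To see the second inequality, let $\zeta=K\gamma_k(y+1)$ and $n=K-i$. Then $G_{i+1}(y)\leq K\zeta^{n-1}$, while $g_i(y')\geq(\zeta+K\gamma_k)^n\geq\zeta^n+K\gamma_k\zeta^{n-1}$.

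\begin{defn}[Worlds]
A \emph{world of rank $e$} consists of ordinals $\delta^0,\dots,\delta^e$ and, for each $j<e$, a \emph{row} of ordinals $\theta^j_0,\dots,\theta^j_K$. All of them are below $\gamma_{k+1}$. Writing $\theta^j_{K+1}$ for $\delta^j$, we require
\[
\theta^j_i+g_i(\delta^{j+1})\leq\theta^j_{i+1}\qquad(j<e,\ 0\leq i\leq K).
\]
For $e'\leq e$ the \emph{restriction} $w|e'$ keeps $\delta^0,\dots,\delta^{e'}$ and the rows below $e'$. If $w$ has rank greater than $e$ and $0\leq i\leq K$, let $\R^e_i(w)$ be the set of worlds $v$ of rank $e$ such that
\[
\theta^j_l(v)=\theta^j_l(w)\ \text{ for all }j<e\text{ and }l<i,\qquad\text{and}\qquad\delta^e(v)\geq\theta^e_i(w).
\]
\end{defn}

There are worlds of every rank: put $\delta^e=0$ and fill in the rows from $e-1$ down to $0$.

\begin{lemma}\label{frames}
Let $w$ have rank greater than $e$, let $e'\leq e$, and let $0\leq i<K$.
\begin{enumerate}[(a)]
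\item $w|e\in\R^e_{i+1}(w)\subseteq\R^e_i(w)$.
\item If $v\in\R^e_{i+1}(w)$, then $v|e'\in\R^{e'}_i(w)$. If moreover $e'<e$, then $\R^{e'}_i(v)=\R^{e'}_i(w)$.
\item Every $v\in\R^{e'}_{i+1}(w)$ is the restriction of some $v'\in\R^e_{i+1}(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Items (a) and (b) hold because rows are increasing and $\R^{e'}_i(w)$ depends only on the entries $\theta^j_l(w)$ with $j\leq e'$ and $l\leq i$.

For (c) it is enough to treat $e=e'+1$. Let $y=\theta^e_{i+1}(w)$, so that $y<\delta^e(w)$. Extend $v$ by putting $\delta^e(v')=y$ and adding a row $e'$. In columns $l\leq i$ copy row $e'$ of $w$. For $i\leq l<K$ let $\theta^{e'}_{l+1}=\theta^{e'}_l+g_l(y)$. The required inequalities hold for $l<i$ by monotonicity, and for $i\leq l<K$ by construction. The one for $l=K$ follows from \eqref{gap}:
\[
\theta^{e'}_i(w)+G_i(y)\leq\theta^{e'}_i(w)+g_i(\delta^e(w))\leq\theta^{e'}_{i+1}(w)\leq\delta^{e'}(v).
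\]
So $v'$ is a world, and it belongs to $\R^e_{i+1}(w)$.
\end{proof}

\begin{defn}[Truth and validity]
We define $w\Vdash\varphi$ for sentences $\varphi$ whose depth is at most the rank of $w$. Quantifiers range over $\mathbb N$, and arithmetic and the connectives have their standard meaning. Predicate letters other than the unary letter $P$ are empty. Further,
\begin{itemize}
\item $w\Vdash P\alpha$ iff $\alpha<\delta^0(w)$, as ordinals;
\item $w\Vdash\lc{t}\psi$ iff $v\Vdash\psi$ for every $v\in\R^{d(\psi)}_{|t|}(w)$.
\end{itemize}
A formula is \emph{valid} if there is a number $M$ such that all its numerical instances are true at all worlds of rank at least $M$.
\end{defn}

By induction on $\varphi$, its truth at $w$ depends only on $w|d(\varphi)$.

\begin{pro}\label{valid}
Among formulas whose terms have height at most $K$, validity is preserved by modus ponens and by prefixing $\forall x$ or any $t{:}$, and every basic axiom of $\JA_k+\textup{\textbf{Bb}}$ is valid.
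\end{pro}

\begin{proof}
Modus ponens and generalization are clear. If the instances of $\psi$ are true at all worlds of rank $M$, then by Lemma~\ref{frames}(c) those of $\lc{t}\psi$ are true at all worlds of greater rank. The axioms \textbf{A1} and \textbf{A2} hold because the domain is $\mathbb N$. The axioms \textbf{B1}, \textbf{B3}, \textbf{Bb} and \textbf{Bb}$^<$ follow from (a), and \textbf{B4} from the second part of (b).
\smallskip

\textbf{Axiom B2.} Suppose $w\Vdash\lc{s}(\varphi\rightarrow\psi)$ and $w\Vdash\lc{t}\varphi$. Let $|s\cdot t|=i+1$ and $e=d(\varphi\rightarrow\psi)$. Given $v\in\R^{d(\psi)}_{i+1}(w)$, extend it to $v'\in\R^e_{i+1}(w)$ by (c). Then $v'\Vdash\varphi\rightarrow\psi$ by (a), and $v'\Vdash\varphi$ by (a) and (b). So $\psi$ is true at $v'$, and hence at $v$.
\smallskip

\textbf{Axiom I$_h$, for $h\leq k$.} Suppose $w\Vdash\lc{t}\Prog(\jr_h(t),\varphi)$. Let $i=|t|$ and $e=d(\varphi)$. Then $i<K$ and $w$ has rank at least $e+2$. Put $y=\theta^{e+1}_i(w)$, and for $\alpha\leq\gamma_k$ put
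\[
\xi_\alpha=\theta^e_i(w)+g_i(y)+\alpha\,G_{i+1}(y).
\]
Let $U_\alpha$ be the set of worlds $v$ of rank $e$ that agree with $w$ in the columns $l\leq i$ of all their rows and have $\delta^e(v)\geq\xi_\alpha$. These sets decrease as $\alpha$ grows. We show by induction on $\alpha<\gamma_k$ that $\varphi(\alpha)$ is true throughout $U_{\alpha+1}$.

By the induction hypothesis $\varphi^\prec(\alpha)$ is true throughout $U_\alpha$. Let $v\in U_{\alpha+1}$. Extend it to $v'$ by putting $\delta^{e+1}(v')=y$ and adding a row $e$. In columns $l\leq i$ copy row $e$ of $w$. Put $\theta^e_{i+1}=\xi_\alpha$, and for $i<l<K$ let $\theta^e_{l+1}=\theta^e_l+g_l(y)$. As before, only the last inequality in the definition of a world needs checking, and
\[\xi_\alpha+G_{i+1}(y)=\xi_{\alpha+1}\leq\delta^e(v).\]
Now $v'\in\R^{e+1}_i(w)$, so $v'\Vdash\Prog(\jr_h(t),\varphi)$. Also $\R^e_{i+1}(v')=U_\alpha$, so $v'\Vdash\lc{\jr_h(t)}\varphi^\prec(\alpha)$. Therefore $\varphi(\alpha)$ is true at $v'$, and hence at $v$. This completes the induction.

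Since $y<\delta^{e+1}(w)$, inequality \eqref{gap} gives $\xi_{\gamma_k}\leq\theta^e_{i+1}(w)\leq\delta^e(w)$. So $w|e\in U_{\gamma_k}$, and $w\Vdash\varphi^\prec(\gamma_h)$.
\end{proof}

\begin{lemma}\label{invalid}
No realization of $\RI_{k+1}$ with terms of height at most $K$ is valid.
\end{lemma}

\begin{proof}
Such a realization has the form $\lc{s}\Prog(t,P)\rightarrow P^\prec(\gamma_{k+1})$. Suppose $w\Vdash\lc{t}P^\prec(\alpha)$. The world of rank $0$ with $\delta^0=\theta^0_{|t|}(w)$ belongs to $\R^0_{|t|}(w)$. Hence $\alpha\leq\theta^0_{|t|}(w)<\delta^0(w)$, and $w\Vdash P\alpha$. So $\Prog(t,P)$ is valid, and by Proposition~\ref{valid} so is $\lc{s}\Prog(t,P)$. But $P^\prec(\gamma_{k+1})$ is false at every world, because $\delta^0<\gamma_{k+1}$.
\end{proof}

\begin{theor}[Hierarchy]\label{lower}
For every $k\geq0$ the sentence $\RI_{k+1}$, which contains one unary predicate letter, has a normal realization in $\JA_{k+1}$. It has no realization, normal or otherwise, in $\JA_k+\textup{\textbf{Bb}}$.
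\end{theor}

\begin{proof}
The first claim is witnessed by \textbf{I}$_{k+1}$. For the second, take a proof in $\JA_k+\textbf{Bb}$ and let $K$ bound the heights of its terms. By Proposition~\ref{valid} all its lines are valid. Now apply Lemma~\ref{invalid}.
\end{proof}

The case $k=0$ shows that the unrestricted Barcan operator, together with induction for all formulas, does not realize reflexive induction up to $\omega$. Combining the theorem with realization removes the dependence on our particular choice of operators.

\begin{coro}[No finite basis]\label{nofinite}
Let $J$ be obtained from $\JA_0$, or from $\JA_0+\textup{\textbf{Bb}}$, by adding as basic axioms the Skolem forms of finitely many theorems of $\EA$. Then some $\RI_{k+1}$ has no realization in $J$.
\end{coro}

\begin{proof}
By Theorem~\ref{real} the finitely many theorems have normal realizations in a single $\JA_k$. Translate the language of $J$ by replacing each new operation with the corresponding realizing term. By Lemma~\ref{int}.1 each basic axiom of $J$ becomes a theorem of $\JA_k+\textbf{Bb}$. Suppose $J$ proves a realization of $\RI_{k+1}$. Choose $K$ to bound the heights in the translated proof, and also in proofs of the finitely many translated basic axioms on which it rests. By Proposition~\ref{valid} every line of the translated proof is valid. Its last line is a realization of $\RI_{k+1}$, contrary to Lemma~\ref{invalid}.
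\end{proof}

The Barcan operator is needed too.

\begin{pro}\label{needb}
If \textup{\textbf{Bb}}$^<$ is removed from $\JA$, the theorem $\forall x((\forall y<x)\Box Py\rightarrow\Box(\forall y<x)Py)$ of $\EA$ has no realization.
\end{pro}

\begin{proof}
Take as worlds the sets $W\subseteq\mathbb N$, with $P$ interpreted as $W$ and arithmetic standard. Let $W\Vdash\lc{t}\varphi$ if there is a set $X\subseteq W$, with at most $2^{|t|}$ elements, such that $\varphi$ is true at all $W'\supseteq X$. The remaining axioms are true at every world. For the prefix $c{:}$ use the empty set, for \textbf{B2} the union of the two given sets, and for \textbf{B3} and \textbf{B4} the given set. For \textbf{I}$_k$, if $X$ witnesses the antecedent, transfinite induction on $\alpha$ shows that $\varphi(\alpha)$ is true at all $W'\supseteq X$. At the world $\mathbb N$ we have $\lc{s}Pj$ for every $s$ and $j$. But $\lc{t}(\forall y<n)Py$ fails when $n>2^{|t|}$.
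\end{proof}

\section{Future Work}

The lower bounds use a free predicate letter. We do not know whether some fixed $\JA_k$ normally realizes all theorems of $\EA$ without predicate letters, or all G\"odel translations of theorems of $\HA$.

One can also keep the predicate letters and add the Barcan formula to $\EA$. This is the arithmetic that corresponds to the constant domain logic of \cite{FS18}. By Theorem~\ref{lower} no system $\JA_k+\textbf{Bb}$ realizes it. Whether $\JA+\textbf{Bb}$ does is left open.

\end{document}
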